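\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A short proof of asymptotic normality and efficiency for debiased estimation of long-term quantile treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Zhou, Wu and Guo (2026) estimate a long-term quantile treatment effect from a randomized trial and an external sample by minimizing a cross-fitted, doubly robust loss. Their main theorem says that the estimator is asymptotically linear, normal and efficient. The loss need not be convex, so the classical short proofs for quantiles do not apply. We give an elementary proof. Doob's inequality yields one expansion of the derivative of the loss on the whole real line, and this expansion locates every minimizer. No entropy bound, chaining, consistency proof or preliminary rate is needed. We also make precise the rate for the transported bridge function, which the original paper requires only in words, and show that the theorem is false if that requirement is omitted.
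\end{abstract}

\section{Introduction}

A clinical trial often ends before its primary outcome can be measured. If the trial records a surrogate, and an external study records both the surrogate and the outcome, the two samples can together identify the long-term effect of treatment. \citet{kallus2025} study this kind of design for average effects. \citet{source} treat quantile effects. Their Theorem~4.1 states that a cross-fitted, doubly robust estimator is asymptotically normal and efficient when the nuisance functions are learned faster than $N^{-1/4}$. The present paper is about the proof of that theorem.

The obstacle is that debiasing puts negative weights on some check losses. The objective need not be convex, its derivative need not be monotone, and the minimum is taken over the whole line. This rules out a direct use of the monotonicity argument of \citet{ghosh1971} or the convexity argument of \citet{hjort1993}.

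The established treatment of nonlinear cross-fitted scores is that of \citet{chernozhukov2018}; see \citet{kallus2024} for quantiles. It works on a compact parameter set, bounds the uniform entropy of the score class, and applies a maximal inequality based on chaining, first to obtain a preliminary rate and then to linearize. Two recent papers study long-term quantiles in neighboring models. \citet{wang2026} inverts a monotone version of a debiased distribution function, under local expansion and equicontinuity conditions. \citet{nliu2026} restore convexity by freezing the nuisance functions at a pilot quantile, and obtain results uniform in the quantile level under an entropy condition. Both concern estimators different from the one studied here. The version of \citet{source} available to us does not include its proofs, so these arguments are our point of comparison.

Our proof has three parts. First, the fitted score is a signed sum of five monotone functions of the threshold and a constant. Doob's inequality bounds the sampling error of their increments relative to the means of those increments. Second, this bound and the usual product bound on the bias give an expansion of the derivative of the loss, valid at all thresholds at once. The derivative cannot keep a strict sign around a minimizer, and asymptotic linearity follows. Third, the same product bound, applied along a parametric submodel, gives the efficiency bound. We use no result of \citet{source}.

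The ingredients have a history. The ratio of an empirical distribution function to its mean is a classical reverse martingale \citep{shorack1986}. Ratio inequalities are developed by \citet{wellner1978} and, for general classes, by \citet{gine2003}. Our Lemma~\ref{lem:ratio} carries the martingale argument over to monotone functions by the standard device of writing them as averages of indicators. Measuring a remainder against $N^{-1/2}$ plus the population score goes back to \citet{huber1967} and \citet{pakes1989}. The product form of the bias is standard; compare \citet[Proposition~4.2]{wang2026}. Reading an influence function from a second-order remainder follows \citet{kennedy2023}. What we add is the observation that these ideas give a global expansion in one step, so that the estimator never has to be localized.

Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:eff} treats the score and the efficiency bound. Section~\ref{sec:est} defines the estimator and states the main theorem. Section~\ref{sec:conc} gives closing comments. All proofs are in Appendix~\ref{app}.

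\section{Preliminaries}\label{sec:prelim}

A unit has covariates $X$, a treatment $T\in\{0,1\}$, potential surrogates $S(t)$ and real potential outcomes $Y(t)$, with $S=S(T)$ and $Y=Y(T)$. It belongs to the trial if $G=1$ and to the external sample if $G=0$. We observe $N$ independent copies of $W=(G,T,X,S,(1-G)Y)$, whose law is $P$. We write $Pf=\int f\,dP$ and $\|f\|=(Pf^2)^{1/2}$. The letter $C$ denotes constants that do not depend on $N$, on the threshold $q$ or on the data.

Fix $\tau\in(0,1)$. The target is
\[
\Delta_\tau=q^1_\tau-q^0_\tau,\qquad\text{where }\Pr[Y(t)\le q^t_\tau\mid G=1]=\tau .
\]
The model of \citet{source} is given by four assumptions, each imposed for $t=0,1$.

\begin{assumption}[Randomization in the trial]\label{as:rand}
$T\perp(Y(t),S(t))\mid X,G=1$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
For some $\varepsilon>0$, the probabilities
\[
e(X)=\Pr(T=1\mid X,G=1),\qquad g_t(S,X)=\Pr(G=1\mid S,X,T=t)
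\]
and $\Pr(T=1\mid S,X,G=0)$ lie in $[\varepsilon,1-\varepsilon]$ almost surely.
\end{assumption}

\begin{assumption}[Missing at random]\label{as:mar}
$G\perp Y(t)\mid S(t),X,T$.
\end{assumption}

\begin{assumption}[Quantile uniqueness]\label{as:uniq}
The equation defining $q^t_\tau$ has exactly one solution.
\end{assumption}

Positivity implies $\nu:=\Pr(G=1)\ge\varepsilon$. It also ensures that the two bridge functions
\[
F_t(q\mid S,X)=\Pr(Y\le q\mid S,X,T=t,G=0),\qquad
m_t(X,q)=\E[F_t(q\mid S,X)\mid X,T=t,G=1]
\]
are defined $P$-almost everywhere. The regularity conditions, here and in Section~\ref{sec:est}, keep their original labels.

\begin{assumption}[Conditional density]\label{as:dens}
For $t=0,1$, the function $F_t(\cdot\mid S,X)$ has a density $f_t(\cdot\mid S,X)$ such that
\begin{itemize}
\item[\textbf{(A3)}] $f_t$ is bounded by a constant;
\item[\textbf{(A4)}] $f_t$ is at least a positive constant for $q$ in a neighborhood of $q^t_\tau$;
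\item[\textbf{(A6)}] $\partial_qf_t$ exists and is bounded at $q=q^t_\tau$.
\end{itemize}
\end{assumption}

The two arms are handled separately. From now on we fix $t$ and usually suppress it, writing
\[
\theta=q^t_\tau,\quad I_q=\I(Y\le q),\quad F_q=F_t(q\mid S,X),\quad m_q=m_t(X,q),\quad h(q)=\E[m_q\mid G=1]-\tau .
\]

\begin{proposition}\label{prop:id}
Under Assumptions~\ref{as:rand}--\ref{as:mar}, $h(q)=\Pr[Y(t)\le q\mid G=1]-\tau$. If Assumption~\ref{as:dens} also holds, then $h$ is continuous,
\[
h'(\theta)=J_t:=\E\bigl[\E[f_t(\theta\mid S,X)\mid X,T=t,G=1]\bigm|G=1\bigr]>0,
\]
and
\begin{equation}\label{eq:inv}
\min\{1,|q-\theta|\}\le C|h(q)|\ \text{ for all }q,\qquad
q-\theta=\frac{h(q)}{J_t}+o(|h(q)|)\ \text{ as }h(q)\to0 .
\end{equation}
\end{proposition}

By \eqref{eq:inv}, it suffices to expand $h(\hat q)$ in order to expand an estimator $\hat q$ of $\theta$.

\section{Semiparametric Efficiency}\label{sec:eff}

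Let $\pi=te(X)+(1-t)\{1-e(X)\}$ and $g=g_t(S,X)$. Define the bounded nonnegative weights
\[
w=\frac{G}{\nu},\qquad a=\frac{G\,\I(T=t)}{\nu\pi},\qquad
b=\frac{(1-G)\,\I(T=t)}{\nu\pi}\cdot\frac{g}{1-g}.
\]
In this notation the score $\psi_t(W;q,\eta)$ of \citet{source}, with $\eta=(F,m,e,g)$, is
\begin{equation}\label{eq:score}
\psi_q=w(m_q-\tau)+a(F_q-m_q)+b(I_q-F_q).
\end{equation}
Apart from $-\tau w$, it is a signed sum of five products $c\,u_q$, each nondecreasing in $q$, where
\begin{equation}\label{eq:pairs}
(c,u)\in\{(w,m),\ (a,m),\ (a,F),\ (b,F),\ (b,I)\}.
\end{equation}

\begin{lemma}[Mean of the score]\label{lem:mean}
Suppose that Assumption~\ref{as:pos} holds.
\begin{enumerate}
\item[(i)] Each pair in \eqref{eq:pairs} satisfies $P[c\,u_q]=\tau+h(q)$. In particular, $P\psi_q=h(q)$.
\item[(ii)] Form $\tilde a,\tilde b,\tilde\psi_q$ from any functions $\tilde F_q(S,X),\tilde m_q(X)\in[0,1]$ and $\tilde e(X),\tilde g(S,X)\in[\varepsilon,1-\varepsilon]$. Put $\sigma=\|\tilde e-e\|+\|\tilde g-g\|$ and $d_q=\|\tilde F_q-F_q\|+\|\tilde m_q-m_q\|$. Then, with $C$ depending only on $\varepsilon$,
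\[
|P\tilde\psi_q-h(q)|\le C\sigma d_q,\qquad \|\tilde\psi_q-\psi_q\|\le C(\sigma+d_q).
\]
\end{enumerate}
\end{lemma}

Part (i) says that the increments of all five products have the same mean. Part (ii) expresses double robustness, and it also yields the efficiency bound. Set
\[
\phi=J_1^{-1}\psi_1(W;q^1_\tau,\eta)-J_0^{-1}\psi_0(W;q^0_\tau,\eta).
\]

\begin{theorem}[Efficiency bound; \citealp{source}, Theorem 3.1]\label{thm:eif}
In the model given by Assumptions~\ref{as:rand}--\ref{as:uniq}, at a law satisfying Assumption~\ref{as:dens}, the efficient influence function of $\Delta_\tau$ is $-\phi$. The efficiency bound is therefore $V=\E[\phi^2]$.
\end{theorem}

The original paper calls $\phi$ itself the influence function. The sign has no effect on $V$.

\section{Estimation and inference}\label{sec:est}

\subsection{K-fold cross-fitting estimator}

Split the indices, independently of the data, into a fixed number $K$ of folds $\mathcal I_k$ with $|\mathcal I_k|/N\to1/K$. Let $\mathbb P_k$ be the empirical measure of fold $k$. The observations outside that fold are used to fit $e$, $g_t$, the law of $Y$ given $(S,X,T=t,G=0)$, and the law of $S$ given $(X,T=t,G=1)$. As in Remark~4.1 of \citet{source}, fitted expectations $\hat\E$ are integrals against these fitted laws, which may have atoms. With $\rho_\tau(u)=u\{\tau-\I(u<0)\}$, put
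\begin{align*}
\hat Q(S,X,q)&=\hat\E[\rho_\tau(Y-q)\mid S,X,T=t,G=0], & \hat F_q&=\hat\E[I_q\mid S,X,T=t,G=0],\\
\hat Q(X,q)&=\hat\E[\hat Q(S,X,q)\mid X,T=t,G=1], & \hat m_q&=\hat\E[\hat F_q\mid X,T=t,G=1].
\end{align*}
The fitted losses are finite, as the next definition requires. Let $\hat a,\hat b,\hat\psi_q$ be the fitted versions of $a,b,\psi_q$. Under $\mathbb P_k$, a hat always refers to the fit that leaves out fold $k$.

\begin{definition}[Doubly robust estimator]\label{def:est}
The estimator is $\hat\Delta_{dr}=\hat q^1_{dr}-\hat q^0_{dr}$, where $\hat q^t_{dr}$ minimizes over $q\in\mathbb R$ the loss
\[
M_N(q)=\frac1K\sum_{k=1}^K\mathbb P_k\Bigl[w\,\hat Q(X,q)+\hat a\{\hat Q(S,X,q)-\hat Q(X,q)\}+\hat b\{\rho_\tau(Y-q)-\hat Q(S,X,q)\}\Bigr].
\]
\end{definition}

The common factor $1/\nu$ does not affect the minimizers. Since $\rho_\tau(y-q)-\rho_\tau(y-\theta)=\int_\theta^q\{\I(y\le v)-\tau\}\,dv$, Fubini's theorem gives
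\begin{equation}\label{eq:int}
M_N(q)-M_N(\theta)=\int_\theta^qZ_N(v)\,dv,\qquad Z_N(q):=\frac1K\sum_{k=1}^K\mathbb P_k\hat\psi_q .
\end{equation}

\subsection{Asymptotic properties}

The remaining conditions concern the fitted functions. Let $\delta$ denote total variation distance.

\begin{assumption}[Nuisance estimators]\label{as:rate}
For each arm and each fold,
\begin{itemize}
\item[\textbf{(A1)}] $\|\hat e-e\|+\|\hat g-g\|=o_p(N^{-1/4})$;
\item[\textbf{(A2)}] $\|\delta(\hat F,F)\|=o_p(N^{-1/4})$;
\item[\textbf{(A5)}] $\hat e$ and $\hat g$ take values in $[\varepsilon,1-\varepsilon]$;
\item[\textbf{(M)}] $\sup_q\{\|\hat m_q-m_q\|-L|q-\theta|\}=o_p(N^{-1/4})$ for some constant $L\ge0$.
\end{itemize}
\end{assumption}

Condition (M) needs comment. In the discussion of their theorem, \citet{source} require the rate $o_p(N^{-1/4})$ of every nuisance estimator, but their list (A1)--(A6) does not mention $\hat m$. Condition (M) is a weak form of that requirement. It holds in each of the following cases.
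\begin{enumerate}
\item The rate for $\|\hat m_q-m_q\|$ holds uniformly over $|q-\theta|\le r$, for some fixed $r>0$. Take $L=1/r$.
\item The rate holds at the single point $\theta$, and the fitted outcome densities are bounded by a constant. Then $\hat m_q-m_q$ is Lipschitz in $q$.
\item The fitted surrogate law is exact, or its total variation error $\delta_S(X)$ satisfies $\|\delta_S\|=o_p(N^{-1/4})$. Indeed, $|\hat m_q-m_q|\le\delta_S+\E[\delta(\hat F,F)\mid X,T=t,G=1]$, with the fit held fixed. The last term has norm at most $C\|\delta(\hat F,F)\|$ by Jensen's inequality and positivity.
\end{enumerate}
Proposition~\ref{prop:ex} below shows that no proof can do without a condition on $\hat m$.

The next lemma is the only maximal inequality for empirical averages that we need.

\begin{lemma}[Ratio inequality]\label{lem:ratio}
Let $U_q(W)\in[0,1]$ be nondecreasing and right-continuous in $q$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. For every $x>0$,
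\[
\E\sup_{q\in\mathbb R}\left\{\frac{(P_n-P)(U_q-U_\theta)}{x+P|U_q-U_\theta|}\right\}^2\le\frac{8}{nx}.
\]
\end{lemma}

Write $\bar\psi=N^{-1}\sum_{i=1}^N\psi_\theta(W_i)$. Applied to the five products in the score, the lemma gives random variables $\gamma_N=o_p(1)$ such that
\begin{equation}\label{eq:key}
\bigl|Z_N(q)-\bar\psi-h(q)\bigr|\le\gamma_N\bigl\{N^{-1/2}+|h(q)|\bigr\}\qquad\text{for all }q\in\mathbb R .
\end{equation}
Thus $Z_N$ can change sign only where $h(q)=-\bar\psi+o_p(N^{-1/2})$. This leads directly to the main theorem.

\begin{theorem}[Asymptotic properties of $\hat\Delta_{dr}$; \citealp{source}, Theorem 4.1]\label{thm:main}
Suppose that Assumptions~\ref{as:rand}--\ref{as:dens} and~\ref{as:rate} hold. With probability tending to one, the minima in Definition~\ref{def:est} are attained. For any measurable choice of minimizers,
\[
\sqrt N(\hat\Delta_{dr}-\Delta_\tau)=-\frac1{\sqrt N}\sum_{i=1}^N\phi(W_i)+o_p(1)\xrightarrow{d}\mathcal N(0,V),
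\]
and $V=\E[\phi^2]$ is the semiparametric efficiency bound for $\Delta_\tau$.
\end{theorem}

\begin{remark}
The proof gives two extensions without any change. It applies to every local minimizer of $M_N$. It also uses the rates only through \eqref{eq:rates} in the appendix. Hence the score errors and the outcome errors may vanish at any rates whose product is $o(N^{-1/2})$, and total variation in (A2) may be replaced by $\sup_q\|\hat F_q-F_q\|$.
\end{remark}

\begin{proposition}\label{prop:ex}
There is an example satisfying every hypothesis of Theorem~\ref{thm:main} except (M) in which $\sqrt N(\hat\Delta_{dr}-\Delta_\tau)$ has a normal limit with variance strictly larger than $V$.
\end{proposition}

\section{Conclusion}\label{sec:conc}

The debiased quantile score is not monotone, but it is built from five monotone terms. Their increments have means of order at most $|h(q)|$ plus the nuisance error. A martingale inequality turns this into the global expansion \eqref{eq:key}, which gives the existence, consistency, rate and limit law of the estimator together. The argument relies on a scalar threshold and on fitted outcome functions that are distribution functions. It does not address estimators assembled from unrelated regressions at different thresholds.

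\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:id}}

By Assumption~\ref{as:mar}, $F_q=\Pr[Y(t)\le q\mid S,X,T=t,G=1]$. Averaging over $S$ and using Assumption~\ref{as:rand} gives $m_q=\Pr[Y(t)\le q\mid X,G=1]$. Averaging over $X$ gives the formula for $h$.

By (A3), $F_q$ is Lipschitz in $q$ with a fixed constant. By (A6), its density is continuous at $\theta$ and so equals its derivative there. Hence $h$ is Lipschitz, and $h'(\theta)=J_t$ by dominated convergence. Condition (A4) gives $J_t>0$. Since $h(\theta)=0$, we have $|h(q)|\ge J_t|q-\theta|/2$ near $\theta$, and monotonicity of $h$ gives the first part of \eqref{eq:inv}. That part shows that $h(q)\to0$ forces $q\to\theta$, so the second part follows from $h'(\theta)=J_t$. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}

The definitions of $\pi$, $m$, $g$ and $F$ give, in that order,
\begin{equation}\label{eq:bal}
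\begin{aligned}
\E[w-a\mid X]&=0, &\qquad \E[a(F_q-m_q)\mid X]&=0,\\
\E[a-b\mid S,X]&=0, & \E[b(I_q-F_q)\mid S,X]&=0 .
\end{aligned}
\end{equation}
Hence $\tau+h(q)=P[wm_q]=P[am_q]=P[aF_q]=P[bF_q]=P[bI_q]$, which proves (i). For (ii), write
\[
\tilde\psi_q=w(m_q-\tau)+\tilde a(F_q-m_q)+\tilde b(I_q-F_q)+(w-\tilde a)(\tilde m_q-m_q)+(\tilde a-\tilde b)(\tilde F_q-F_q).
\]
The weight $\tilde a$ is $a$ times a function of $X$, and $\tilde b$ is $b$ times a function of $(S,X)$. By \eqref{eq:bal}, the second and third terms therefore have mean zero, and
\[
P\tilde\psi_q-h(q)=P\bigl[(a-\tilde a)(\tilde m_q-m_q)\bigr]+P\bigl[\{(\tilde a-a)-(\tilde b-b)\}(\tilde F_q-F_q)\bigr].
\]
The weights are bounded Lipschitz functions of $(e,g)\in[\varepsilon,1-\varepsilon]^2$, so $\|\tilde a-a\|+\|\tilde b-b\|\le C\sigma$. The Cauchy--Schwarz inequality gives the first bound. Subtracting \eqref{eq:score} from the formula for $\tilde\psi_q$ gives the second. \qed

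\subsection{Proof of Theorem~\ref{thm:eif}}

Every observed law satisfying positivity is compatible with Assumptions~\ref{as:rand} and~\ref{as:mar}. To see this, draw $(G,X,T)$ from that law. Then, for each $t$ and regardless of the value of $T$, draw $S(t)$ from the law of $S$ given $(G,X,T=t)$, and draw $Y(t)$ from $F_t(\cdot\mid S(t),X)$.

Let $\ell(W)$ be bounded with $P\ell=0$, and put $dP_\lambda=(1+\lambda\ell)\,dP$ for small $|\lambda|$. A subscript $\lambda$ marks quantities computed under $P_\lambda$. Every marginal or conditional law under $P_\lambda$ has density $1+O(\lambda)$, uniformly, with respect to its counterpart under $P$. So positivity holds with $\varepsilon/2$, and $\nu,e,g,F,m$ change by $O(\lambda)$ uniformly. The distribution function $\tau+h_\lambda$ is obtained by composing three such laws. Hence
\begin{equation}\label{eq:tilt}
h_\lambda(q)-h_\lambda(\theta)=\{1+O(\lambda)\}\,h(q)\qquad\text{uniformly in }q .
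\end{equation}
For the same reason $h_\lambda$ is continuous and, by (A4), strictly increasing on a fixed neighborhood of $\theta$.

Apply Lemma~\ref{lem:mean}(ii) under $P_\lambda$, taking the nuisance functions of $P$ as the candidates. The candidate score is $(\nu/\nu_\lambda)\psi_\theta$, and $P\psi_\theta=0$, so
\[
h_\lambda(\theta)=(\nu/\nu_\lambda)P_\lambda\psi_\theta+O(\lambda^2)=\lambda P[\psi_\theta\ell]+O(\lambda^2).
\]
By \eqref{eq:tilt}, any zero $\theta_\lambda$ of $h_\lambda$ satisfies $h(\theta_\lambda)=-\lambda P[\psi_\theta\ell]+O(\lambda^2)$. Then \eqref{eq:inv} gives
\[
\theta_\lambda-\theta=-\lambda P[\psi_\theta\ell]/J_t+o(\lambda).
\]
In particular the zero is unique for small $|\lambda|$, so $P_\lambda$ lies in the model. Subtracting the two arms shows that $\Delta_\tau$ has derivative $P[-\phi\,\ell]$ along this path. The scores $\ell$ are dense among the mean-zero functions in $L^2(P)$, and $-\phi$ is such a function. By definition \citep[Section~25.3]{vdv1998}, $-\phi$ is the efficient influence function and its variance is the efficiency bound. \qed

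\subsection{Proof of Lemma~\ref{lem:ratio}}

We bound the expected supremum over each side of $\theta$ by $4/(nx)$. By right-continuity and monotone convergence, it suffices to consider finitely many points $q_1,\dots,q_l$ on one side, listed in order of decreasing distance from $\theta$. Put
\[
D_j=\frac{x+|U_{q_j}-U_\theta|}{1+x},\qquad p_j=PD_j .
\]
Then $1\ge D_1\ge\dots\ge D_l\ge x/(1+x)$. Up to sign, the ratio in the lemma at $q_j$ is $P_nD_j/p_j-1$.

Take independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$, independent of the sample, and set
\[
B_{ij}=\I\{\xi_i\le D_j(W_i)\},\qquad R_j=\frac1n\sum_{i=1}^n\frac{B_{ij}}{p_j}-1 .
\]
The indicators $B_{ij}$ have mean $p_j$, are nonincreasing in $j$, and are independent across $i$. Given all indicators up to stage $j$, the mean of $B_{i,j+1}$ is therefore $B_{ij}\,p_{j+1}/p_j$. Thus $(R_j)$ is a martingale. Also $\E[R_j\mid W_1,\dots,W_n]=P_nD_j/p_j-1$. Jensen's inequality, followed by Doob's $L^2$ inequality, gives
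\[
\E\max_j\,(P_nD_j/p_j-1)^2\le\E\max_jR_j^2\le4\,\E R_l^2=\frac{4(1-p_l)}{np_l}\le\frac4{nx}.
\]
Adding the bounds for the two sides completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By (A1), (A2) and (M), there are numbers $s_N\to0$ and $r_N\to0$, with $r_N\ge N^{-1/2}$ and $\sqrt N s_Nr_N\to0$, such that with probability tending to one each fit satisfies
\begin{equation}\label{eq:rates}
\|\hat e-e\|+\|\hat g-g\|\le s_N,\qquad
\|\hat F_q-F_q\|+\|\hat m_q-m_q\|\le r_N+C|h(q)|\quad\text{for all }q .
\end{equation}
Here we used $|\hat F_q-F_q|\le\delta(\hat F,F)$, and we replaced $L|q-\theta|$ by $C|h(q)|$ using $|\hat m_q-m_q|\le1$ and \eqref{eq:inv}.

\paragraph{Step 1: the expansion \eqref{eq:key}.}
Fix a fold $k$ and condition on its fit, on the event \eqref{eq:rates}. The observations in the fold remain independent with law $P$. The $O_p$ terms below come from conditional second moment bounds with deterministic constants, so they also hold unconditionally. Since $P\psi_\theta=0$,
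\[
\mathbb P_k\hat\psi_q-\mathbb P_k\psi_\theta-h(q)
=\{P\hat\psi_q-h(q)\}+(\mathbb P_k-P)(\hat\psi_\theta-\psi_\theta)+(\mathbb P_k-P)(\hat\psi_q-\hat\psi_\theta).
\]
By Lemma~\ref{lem:mean}(ii), the first term is at most $Cs_N\{r_N+|h(q)|\}$ in absolute value. By the same lemma and Chebyshev's inequality, the second is $O_p\{(s_N+r_N)N^{-1/2}\}$.

For the third term, note that $\hat\psi_q-\hat\psi_\theta$ is a signed sum of the five increments $\hat c(\hat u_q-\hat u_\theta)$ indexed by \eqref{eq:pairs}, where $\hat w=w$ and $\hat I=I$. Each $\hat u$ is a distribution function in $q$, and $0\le\hat c\le Cc$ by (A5). By monotonicity and Lemma~\ref{lem:mean}(i), $P[c\,|u_q-u_\theta|]=|h(q)|$. Therefore
\[
P|\hat c(\hat u_q-\hat u_\theta)|\le C\bigl\{|h(q)|+\|\hat u_q-u_q\|+\|\hat u_\theta-u_\theta\|\bigr\}\le C\{r_N+|h(q)|\}.
\]
Apply Lemma~\ref{lem:ratio} with $x=r_N$ to each $\hat c\,\hat u_q$, divided by a constant that bounds the weights. It shows that the third term is at most $O_p\{(Nr_N)^{-1/2}\}\{r_N+|h(q)|\}$ in absolute value, uniformly in $q$.

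Finally, $r_N+|h(q)|\le\sqrt N r_N\{N^{-1/2}+|h(q)|\}$. The three terms together are thus bounded by $N^{-1/2}+|h(q)|$ times a factor that is free of $q$ and of order
\[
O_p\bigl(\sqrt N s_Nr_N+s_N+\sqrt{r_N}\bigr)=o_p(1).
\]
Averaging over the folds gives \eqref{eq:key}, because
\[
\frac1K\sum_k\mathbb P_k\psi_\theta-\bar\psi=\sum_k\Bigl(\frac1K-\frac{|\mathcal I_k|}N\Bigr)\mathbb P_k\psi_\theta=o_p(N^{-1/2}).
\]

\paragraph{Step 2: the minimizers.}
We have $\bar\psi=O_p(N^{-1/2})$, $h(-\infty)=-\tau$ and $h(\infty)=1-\tau$. By \eqref{eq:key}, with probability tending to one, $\gamma_N\le1/2$ and $Z_N$ is negative near $-\infty$ and positive near $+\infty$. On this event the continuous function $M_N$ attains its minimum, by \eqref{eq:int}.

Let $\hat q$ be any local minimizer. Then
\[
|\bar\psi+h(\hat q)|\le\gamma_N\{N^{-1/2}+|h(\hat q)|\}.
\]
Otherwise, by \eqref{eq:key} and the continuity of $h$, the function $Z_N$ would have one strict sign throughout a neighborhood of $\hat q$, and $M_N$ would be strictly monotone there. Since $|h(\hat q)|\le|\bar\psi|+|\bar\psi+h(\hat q)|$, it follows that
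\[
|\bar\psi+h(\hat q)|\le2\gamma_N\{N^{-1/2}+|\bar\psi|\}=o_p(N^{-1/2}).
\]
By \eqref{eq:inv}, $\hat q-\theta=-\bar\psi/J_t+o_p(N^{-1/2})$. Subtracting the two arms gives the linear representation. The central limit theorem applies because $\phi$ is bounded with mean zero, and $V$ is the efficiency bound by Theorem~\ref{thm:eif}, proved above. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}

Let $X$ be constant and $\tau=1/2$. Let $G,T,S,\zeta$ be independent, with $G$ and $T$ uniform on $\{0,1\}$, $S$ uniform on $\{-1,1\}$, and $\zeta$ standard normal with distribution function $\Phi$. Put $S(t)=S$ and $Y(t)=S+\zeta$, so that $\theta=0$ in both arms. Let every fit be exact, except that the fitted law of $S$ in arm $1$ is the point mass at $1$. All hypotheses other than (M) hold. In arm $1$,
\[
\hat\psi_q=\psi_q+\kappa(q)(w-a),\qquad \kappa(q)=\tfrac12\{\Phi(q-1)-\Phi(q+1)\},\qquad w-a=2G(1-2T).
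\]
Step~1 applies to the exact score $\psi_q$. Moreover, $\mathbb P_k(w-a)=O_p(N^{-1/2})$, and $|\kappa(q)-\kappa(0)|\le C|h(q)|$ by \eqref{eq:inv}. Hence \eqref{eq:key}, and with it Step~2, holds in arm $1$ with $\psi_\theta+\kappa(0)(w-a)$ in place of $\psi_\theta$. Arm $0$ is unchanged. In this example $\E[\phi\mid G,T]=0$, so $\phi$ is uncorrelated with $w-a$. The limiting variance is therefore $V+2\kappa(0)^2/J_1^2$, which exceeds $V$ because $\kappa(0)\ne0$. \qed

\end{document}
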